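# The Exact Regret Exponent of Sliding-Window Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding-window forced exploration (SW-FE) pulls the arm with the best average over the last $\tau$ steps, unless some arm has waited $f$ steps. We ask how long the window must be to resolve a gap $\Delta$. The answer lies in the regime $\tau\Delta^2\asymp\log\tau$, where existing bounds for sliding-window algorithms are essentially linear in the horizon. For two subgaussian arms with variances $\sigma_1^2,\sigma_2^2$, we prove that the fraction of suboptimal pulls in this regime is, up to factors $\tau^{o(1)}$,

$$
\frac1{\sqrt f}+\exp\Big(-\frac{\tau\Delta^2}{2\sigma_1^2+2\sigma_2^2+\pi\sigma_1\sigma_2}\Big).
$$

We also determine the cost of a breakpoint. This gives a sharp threshold. With unit variances and $B$ breakpoints, SW-FE reaches regret $\sqrt{BT}\,\tau^{o(1)}$ exactly when $\tau f\approx T/B$ and $\tau\Delta^2\ge(2+\pi/2-o(1))\log f$.

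## Introduction

In a multi-armed bandit problem, a learner repeatedly selects an arm and sees only that arm's reward. When reward distributions can change, a common remedy is to keep only the last $\tau$ observations. Such windows have been combined with confidence bounds (Garivier and Moulines 2011), Thompson sampling (Fiandri, Metelli, and Trovò 2024) and subsampling (Baudry, Russac, and Cappé 2021). Mendelson and Tadmor (2025) give worst-case lower bounds for the first of these.

Qi, Guo, and Zhu (2023) combine a window with the greedy rule and a schedule of forced pulls. Their algorithm, SW-FE, needs no information about the noise. Their analysis uses the forced pulls alone to estimate the optimal arm, so it is informative only when a window holds at least of order $\Delta^{-2}$ forced pulls. It does not tell us what happens when the *whole window* is barely long enough to separate the arms. There the forced samples say almost nothing, and their role is to start runs of greedy pulls.

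Runs of greedy pulls have been analyzed as random walks by Bayati et al. (2020), Jedor, Louëdec, and Perchet (2021) and Zhou, Li, and Wang (2026), all with unlimited memory. Jedor, Louëdec, and Perchet (2020) test a windowed greedy rule experimentally. We borrow the random-walk viewpoint. We also use the duality between high minima of a Gaussian process and measures of minimal energy (Adler, Moldavskaya, and Samorodnitsky 2014). To our knowledge, an exact exponent in this regime was not known for any sliding-window bandit algorithm. Table 1 compares the available bounds.

**Table 1: Fraction of suboptimal pulls in a stationary problem with $\tau\Delta^2\asymp\log\tau$**

| Algorithm | Result | Matching lower bound |
|---|---|---|
| SW-UCB (Garivier and Moulines 2011) | $O(1)$ | – |
| SW-TS (Fiandri et al. 2024) | $O(\log\log\tau/\log\tau)$ | – |
| SW-FE (Qi et al. 2023, Corollary 4) | bound exceeds $1$ | – |
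| SW-FE (this paper) | $\tau^{o(1)}\big(f^{-1/2}+e^{-\tau\Delta^2/(2V)}\big)$ | yes |

**Contributions** We find the exact regret exponent of two-armed SW-FE with a constant sequence. It is governed by

$$V=\sigma_1^2+\sigma_2^2+\tfrac\pi2\,\sigma_1\sigma_2 .$$

In the stationary setting, one part of the regret comes from periods in which the optimal arm has been evicted from the window. We show that the exponent of this part does not depend on the forcing period. In the piecewise-stationary setting, we show that a breakpoint costs $\tau^{1+o(1)}\sqrt f$ pulls in the worst case. We then identify all tunings in our regime that reach the order $\sqrt{BT}$.

## Problem Formulation

**Stationary environments** There are two arms and two laws $\nu_1,\nu_2$, with means $\Delta>0$ and $0$. The optimal arm pays a constant *baseline* plus a draw from $\nu_1$. The other arm pays the same baseline plus a draw from $\nu_2$. All draws are independent. Let $k_T$ be the number of suboptimal pulls in $T$ steps. The regret is $R_T=\Delta\,\mathbb E[k_T]$.

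**Piecewise-stationary environments** At each of at most $B$ deterministic breakpoints, the baseline and the identity of the optimal arm may change. The intervals between breakpoints are *phases*. We write $R_T^*(B)$ for the supremum of the regret over these environments.

**The critical regime** We let $\tau\to\infty$, and $\nu_1,\nu_2,f,T,B$ may depend on $\tau$. Throughout, both laws are $\sigma$-subgaussian for a fixed $\sigma$, their variances converge to $\sigma_1^2,\sigma_2^2>0$, and

$$
\frac{\tau\Delta^2}{\log\tau}\to\kappa\in(0,\infty),\qquad \frac{\log f}{\log\tau}\to\varphi\in(0,1),\qquad T\le\tau^b
$$

for a fixed $b$. This covers Gaussian and Bernoulli rewards. We write $x\lesssim y$ for $x\le\tau^{o(1)}y$, and $x\approx y$ when both directions hold. Put

$$q=\exp\big(-\tau\Delta^2/(2V)\big).$$

## Stationary Environments

### Forced Exploration with a Window

The *window at $t$* consists of the steps $t-\tau,\dots,t-1$. Let $N_t(i)$ be the number of pulls of arm $i$ in it, and let $\hat\mu_t(i)$ be their average reward. For a constant sequence $f(r)\equiv f$, the periodic reset in SW-FE has no effect, and the algorithm is as follows.

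> **Algorithm 1: SW-FE with a constant sequence** (Qi, Guo, and Zhu 2023)
>
> **Input:** integers $\tau$ and $f$.
>
> Pull each arm once. Then, at each step $t$:
> 1. If an arm was not pulled in the last $f$ steps, pull it (a *forced* pull).
> 2. Otherwise pull $\arg\max_i\hat\mu_t(i)$, with a fixed tie-breaking rule (a *greedy* pull).

### Regret Analysis

We state the results with proof sketches. Full proofs are in the Appendix.

**Theorem 1.** *In a stationary environment with $T\ge\tau f$,*

$$
\mathbb E[k_T]\approx T\big(f^{-1/2}+q\big)=T\,\tau^{-\frac12\min\{\varphi,\ \kappa/V\}+o(1)} .
$$

**Proof sketch** The process keeps returning to states in which one arm fills almost the whole window and the other is dormant. In each window, forced pulls let the dormant arm start a long run with probability about $f^{-1/2}$.

To evict the optimal arm, the suboptimal arm must be ahead at every occupancy $x\in(0,1)$ of the window. The cheapest way is a single run, in which its first $x\tau$ rewards are compared with the last $(1-x)\tau$ rewards of the optimal arm. These comparisons have covariance $C(x,y)/\tau$, where

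$$
C(x,y)=\frac{\sigma_2^2}{\max(x,y)}+\frac{\sigma_1^2}{1-\min(x,y)} .
$$

The minimal energy of this kernel is $V$. Hence the optimal arm is evicted at rate $f^{-1/2}q$ per window and returns at rate $f^{-1/2}$. The forcing period cancels in the ratio.

The constant sequence proposed by Qi, Guo, and Zhu is the case $\varphi=1/2$.

**Corollary 1.** *For unit variances, $f=\lceil\sqrt\tau\rceil$ and $T\ge\tau f$,*

$$
\mathbb E[k_T]=T\,\tau^{-\min\{1/4,\ \kappa/(4+\pi)\}+o(1)} .
$$

**Related to explore-then-commit** Comparing the arms once, with the best split of $\tau$ samples, gives the error exponent $\tau\Delta^2/(2(\sigma_1+\sigma_2)^2)$. For Gaussian arms, adaptive sampling does not improve this constant (Kaufmann, Cappé, and Garivier 2016). In $V$, the cross term $2\sigma_1\sigma_2$ is replaced by $\frac\pi2\sigma_1\sigma_2$. So for $\kappa\le V\varphi$, SW-FE errs polynomially less often than that test, although it stores only $\tau$ rewards. The counts $N_t(i)$ carry information about rewards that have already been discarded.

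**Remark 1.** Forced pulls occupy a fraction $O(1/f)$ of the time, but the greedy runs they start occupy a fraction about $f^{-1/2}$. A lower bound that counts only forced pulls is therefore loose by a polynomial factor in this regime.

## Non-Stationary Environments

Frequent forcing does not reduce the eviction term $q$. Its benefit is faster recovery after a breakpoint.

### Regret Analysis

**Theorem 2.** *If $B\ge1$ and $T\ge(B+1)\tau\sqrt f$, then*

$$
R_T^*(B)\approx\Delta\Big(\frac T{\sqrt f}+Tq+B\tau\sqrt f\Big).
$$

**Proof sketch** The upper bound applies the stationary analysis to each phase. For the lower bound, a breakpoint makes the dormant arm optimal. That arm then needs about $\sqrt f$ windows to start a long run.

**Corollary 2.** *Under the assumptions of Theorem 2, $R_T^*(B)\gtrsim\sqrt{BT}$. Moreover, $R_T^*(B)\approx\sqrt{BT}$ if and only if $\tau f\approx T/B$ and $\kappa\ge V\varphi$.*

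**Corollary 3.** *Fix $\alpha\in(\frac14,\frac12)$ and $c,\gamma>0$. Let $1\le B\le T^{1-c}$ and $\Delta=(B/T)^\alpha$. With $f=\lceil\Delta^2T/B\rceil$ and $\tau=\lceil\gamma\Delta^{-2}\log f\rceil$,*

$$
R_T^*(B)=\sqrt{BT}\;f^{\frac12\max\{0,\ 1-\gamma/V\}+o(1)} .
$$

**Remark 2.** The critical window is thus $V\Delta^{-2}\log(\Delta^2T/B)$. At this length a constant sequence reaches the order $\sqrt{BT}$, the usual benchmark for piecewise-stationary bandits. Shortening the window by any fixed percentage costs a power of $T$. For comparison, the published bounds for SW-UCB and SW-TS reach this order only with windows longer by a factor $f^{1/2+o(1)}$. All of these tunings use $\Delta$ and $T/B$.

## Conclusion

We have determined the regret exponent of SW-FE when the window is just long enough to resolve the gap. The forcing period trades the cost of failed runs against recovery time. The window alone controls the eviction term, through the constant $V$. Our results concern two arms, constant sequences and a gap common to all phases, and they hold up to factors $\tau^{o(1)}$. More arms and growing sequences remain open.

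## Appendix

We first fix conventions and prove seven lemmas. The theorems and corollaries follow.

**Scales.** Put $\lambda=\log\tau$ and $h=\lfloor\tau/(f+1)\rfloor=\tau^{1-\varphi+o(1)}$. After initialization, any $\tau$ consecutive steps contain at least $h$ pulls, and at most $h+1$ forced pulls, of each arm. Suppressing harmless rounding, set

$$
n_0=\tau\lambda^{-4},\qquad n_1=\tau\lambda^{-2/3},\qquad n_2=\tau\lambda^{-1/8},\qquad m_*=\sqrt\tau\,\lambda^{-1/8}.
$$

A probability is *negligible* if it is $O(\tau^{-A})$, where $A=10(b+1+\kappa/V)$.

**Regular times.** We measure each reward from the baseline of its phase. A time $t$ is *regular* if any $n$ consecutive rewards of one arm in the window at $t$ have a sum of absolute value at most $C_0\sqrt{n\lambda}$. Note that $n\Delta=O(\sqrt{n\lambda})$ for $n\le\tau$. By Azuma's inequality and a union bound, for a large constant $C_0$, all times up to $\tau^{b+3}$ are regular outside a negligible event.

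In Lemma 3, Lemma 4, Lemma 5(a,b) and Lemma 6, $t>\tau+2$ is a regular stopping time, and probabilities are conditional on the history at $t$. The baseline is constant from $t-\tau$ on, the laws are constant from $t$ on, and arm 1 is optimal. When we chain lemmas, we drop irregular histories at a negligible cost in unconditional probability.

The rewards that an arm will yield from $t$ on form its *stack*. The two stacks are independent i.i.d. sequences. Outside a negligible event, the window at $t$ followed by the first $\tau^2$ entries of each stack satisfies:

**(R)** Any $n\le\tau$ consecutive rewards of one arm have a sum of absolute value at most $2C_0\sqrt{n\lambda}$.

Put $\varepsilon=3C_0\sqrt{\lambda/\tau}\ge\Delta$ and $D=3C_0\sqrt{h\lambda}$. Under (R), an arm with at least $\tau/2$ pulls in the window has average greater than $-\varepsilon$.

**Margins.** For an arm $w$, let $S_n$ be the sum of its first $n$ rewards plus $n\varepsilon$. Let $n(t)$ be its number of pulls before $t$. Under (R), $S$ moves by at most $D$ over any $h+2$ or fewer pulls. The *margin* of $w$ is

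$$
M_t(w)=S_{n(t)}-\min\{S_a:\ n(t-\tau)\le a\le n(t)\}.
$$

We call $w$

- *weak* at $t$ if $N_t(w)\le n_2$ and $M_t(w)\le m_*$;
- *dormant* at $t$ if $N_t(w)\le2n_2$ and $M_t(w)\le10^4D$.

**Lemma 1.** *Let $G_n$ be the centered partial sums of i.i.d. draws from $\nu_i$, or their negatives. Let $a\ge\sqrt h$.*

*(a) Let $a\le\sqrt\tau$. Let $\psi$ be a fixed absolutely continuous function with $\psi(0)=0$ and $\psi'$ of bounded variation. Then*

$$
P\big(G_n\ge\tau\Delta\psi(n/\tau)-a\ \ \forall n\le\tau\big)\gtrsim\frac a{\sqrt\tau}\exp\Big(-\frac{\tau\Delta^2}{2\sigma_i^2}\int_0^1\psi'^2\Big).
$$

*(b) For $n\le n_0$, $P(G_j+2\varepsilon j\ge-a\ \ \forall j\le n)=O(a/\sqrt n)$.*

*(c) For $1\le J=o(\lambda)$, the events $\{|G_n+5n/\sqrt h|\le\sqrt h/2\ \ \forall n\le Jh\}$ and $\{G_{\lceil h/J\rceil}\ge11\sqrt h\}$ each have probability at least $e^{-O(J)}$.*

*Proof.* We use the following theorem of Sakhanenko (1985). For $p>2$, independent centered variables $\xi_j$ can be coupled with independent centered Gaussians $g_j$ of the same variances so that

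$$\mathbb E\max_k\Big|\sum_{j\le k}(\xi_j-g_j)\Big|^p\le C_p\sum_j\mathbb E|\xi_j|^p .$$

Take $p$ large. Outside a negligible event, $G_{\lfloor u\rfloor}$ is then within $h^{1/4}$ of a Brownian motion $W_u$ of the same variance for all $u\le\tau$. It therefore suffices to treat $W$, with slightly changed constants in the barriers.

For (a), the event $\{-a/2\le W\le\sqrt\tau\text{ on }[0,\tau]\}$ has probability $\Omega(a/\sqrt\tau)$ by gambler's ruin. Shift it by $\tau\Delta\psi(u/\tau)$ and apply the Cameron–Martin formula. On this event, integration by parts bounds the stochastic integral in the density by $O(\Delta\sqrt\tau)=o(\lambda)$.

For (b), let $X$ be a unit-variance Brownian motion with drift $O(\varepsilon)$. The bridge formula gives

$$P\big(\min_{[0,n]}X\ge-a\big)=\mathbb E\big(1-e^{-2a(X_n+a)/n}\big)^+\le 2a\,\mathbb E(X_n+a)^+/n .$$

Since $\varepsilon\sqrt{n_0}\to0$, this proves (b) for $a\le\sqrt n$. Otherwise (b) is trivial.

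Part (c) follows from Brownian scaling, using the Markov property on intervals of length $h$ for the first event and the Gaussian tail for the second. ∎

**Lemma 2.** *(a) For each $V'>V$ there is a probability vector $(p_j)$ on finitely many points $x_j\in(0,1)$ such that $\sum_{j,k}p_jp_kC(x_j,x_k)\le V'$.*

*(b) There is a smooth function $v$ on $[0,1]$ such that $\psi_2(x)=xv(x)$ and $\psi_1(y)=y(1-v(1-y))$ satisfy $\sum_i\sigma_i^{-2}\int_0^1\psi_i'^2=1/V$.*

*Proof.* Let $\Gamma(x)=\sigma_1^2x^2+\sigma_2^2(1-x)^2$. Then $F(x)=\sigma_1^2x^2/\Gamma(x)$ is a distribution function on $[0,1]$, with density $2\sigma_1^2\sigma_2^2x(1-x)/\Gamma(x)^2$. Define

$$
U_2(x)=\sigma_2^2\int\frac{dF(y)}{\max(x,y)},\qquad U_1(x)=\sigma_1^2\int\frac{dF(y)}{1-\min(x,y)} .
$$

Differentiation gives

$$U_2'=-\frac{\sigma_2^2F}{x^2}=-\frac{\sigma_1^2\sigma_2^2}{\Gamma},\qquad U_1'=\frac{\sigma_1^2(1-F)}{(1-x)^2}=\frac{\sigma_1^2\sigma_2^2}{\Gamma}.$$

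So $U_1+U_2$ is constant. Since $U_1(0)=\sigma_1^2$ and $U_2(1)=\sigma_2^2$, the substitution $z=x/(1-x)$ shows that the constant is

$$
\sigma_1^2+\sigma_2^2+\int_0^\infty\frac{\sigma_1^2\sigma_2^2\,dz}{\sigma_1^2z^2+\sigma_2^2}=V .
$$

Hence $\iint C\,dF\,dF=V$. The function $C(x,y)F'(x)F'(y)$ is bounded and continuous on $(0,1)^2$, so Riemann sums give (a).

For (b), take $v=U_2/V$. Then $V\psi_2'(x)=\sigma_2^2\int_x^1dF(y)/y$. Squaring and integrating gives $V^2\sigma_2^{-2}\int\psi_2'^2=\int U_2\,dF$. Symmetrically, $V^2\sigma_1^{-2}\int\psi_1'^2=\int U_1\,dF$. The right sides add up to $V$. ∎

**Lemma 3.** *Assume (R). Let $k\ge1$ be an integer and $t'\le t+k\tau$. If $N_u(w)\le\tau/2$ for $t\le u<t'$, then*

$$S_n-S_{n(t)}\ge-M_t(w)-kD\qquad\text{for }n(t)\le n\le n(t').$$

*Proof.* A greedy pull of $w$ at a time $u<\min(t',t+\tau)$ requires $\hat\mu_u(w)>-\varepsilon$. That is,

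$$S_{n(u)}>S_{n(u-\tau)}\ge S_{n(t)}-M_t(w).$$

Every index reached in these steps is at most $h+2$ beyond $n(t)$ or beyond such an $n(u)$. So the minimum of $S$ over the window falls by at most $D$ in $\tau$ steps. Iterate. ∎

**Lemma 4.** *Let $w$ be dormant at $t$, and let $1\le k\le H:=\lfloor\sqrt f\,\lambda^{-4}\rfloor$. Let $X$ be the number of pulls of $w$ in $[t,t+k\tau)$. Then $P(X\ge n)=O(kD/\sqrt n)$ for $n\le n_0$. In particular, $P(X\ge n_0)=o(1)$. If $k=\tau^{o(1)}$, then $\mathbb EX\lesssim\tau/\sqrt f$.*

*Proof.* Until its $n_0$-th new pull, $w$ occupies at most $2n_2+n_0\le\tau/2$ places in the window. Apply Lemma 3 and Lemma 1(b). For the other two claims, note that $HD/\sqrt{n_0}=O(\lambda^{-3/2})$ and

$$\mathbb EX\le\sum_{n\le n_0}P(X\ge n)+k\tau P(X\ge n_0).\qquad∎$$

The next lemma shows that dormant states recur quickly.

**Lemma 5.** *(a) With probability $1-o(1)$, some arm is weak at some time in $[t,t+2\tau]$.*

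*(b) If $w$ is weak at $t$, then with probability $\gtrsim1$ it is dormant at some time in $[t,t+\lambda^2\tau]$.*

*(c) There is $R=\tau^{o(1)}$ with the following property. Outside a negligible event, every interval of $R\tau$ steps that lies in a phase, and starts at least $2\tau$ steps into it, contains a time at which some arm is dormant.*

*Proof.* (a) Cut the first $2\tau$ entries of each stack into pieces of length $n_1$. By the subgaussian maximal inequality, all centered partial sums within the pieces are at most $\Delta n_1/18$ in absolute value, except with probability $O(\lambda)e^{-\Omega(\lambda^{1/3})}$. In that case every block of length $n$ has centered sum at most $\frac\Delta3\max(n,n_1)$ in absolute value.

On $[t+\tau,t+2\tau]$, the greedy rule then prefers arm 1 whenever both counts are at least $n_1$. If both counts stayed that large, arm 2 would get only forced pulls, giving $N_{t+2\tau}(2)\le h+1<n_1$. So at some time one count is below $n_1$. That arm has margin $O(\varepsilon n_1)=O(\sqrt\tau\lambda^{-1/6})\le m_*$.

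(b) Let $Q$ be the law under which the stack of $w$ is exponentially tilted to have mean $-\varepsilon$. The variances are bounded below and the laws are uniformly subgaussian, so the tilt parameter is $O(\varepsilon)$. Under $Q$, the increments of $S$ are centered, have variance $\sigma_w^2+o(1)$, and have uniformly bounded exponential moments.

Let $E$ be an event determined by the first $n_2$ entries of this stack and by the other stack. Data processing for relative entropy gives

$$
Q(E)\log\frac1{P(E)}\le O(n_2\varepsilon^2)+\log2=o(\lambda).\tag{1}
$$

It thus suffices to show that, with $Q$-probability $1-o(1)$, $w$ becomes dormant within $\lambda^2\tau$ steps and before its $n_2$-th pull.

By (1), (R) holds for these entries with $Q$-probability $1-o(1)$. By Lemma 3, making $n_2$ pulls in $\lambda^2\tau$ steps requires the walk not to fall by more than $2m_*$ during them. This has $Q$-probability $o(1)$ by the invariance principle, because $m_*=o(\sqrt{n_2})$.

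Let $m_k=M_{t+k\tau}(w)$. Let $E_k$ be the event that $m_0,\dots,m_k>10^4D$, that $w$ has had fewer than $n_2$ pulls in $[t,t+k\tau)$, and that the rewards observed in $[t-\tau,t+k\tau)$ satisfy (R). We claim that

$$
\mathbb E_Q\big[\sqrt{m_{k+1}}\,\mathbf 1_{E_{k+1}}\big]\le0.999\;\mathbb E_Q\big[\sqrt{m_k}\,\mathbf 1_{E_k}\big].\tag{2}
$$

This implies $Q(E_{\lfloor\lambda^2\rfloor})\to0$, which proves (b).

To prove (2), condition on a history in $E_k$ and on the other stack. Write $m=m_k$. Let $Z_n$ be the increment of $S$ over the next $n$ stack entries. Let $\rho\le\tau$ be the number of pulls of $w$ in the next $\tau$ steps, which is a stopping time for $Z$. On $E_{k+1}$, Lemma 3 gives $Z_n\ge-m-D$ for $n\le\rho$. Hence

$$m_{k+1}=Z_\rho-\min_{n\le\rho}Z_n\le Z_\rho+m+D.$$

Let $\xi$ be the first $n$ with $|Z_n|\ge m/8$. If $\rho<\xi$, then $m_{k+1}\le m/4$. If $\rho\ge\xi$, then $E_{k+1}$ requires $|Z_\xi|\le m/8+D$. In that case stop the martingale $Z+m+D$ at $\rho$ or when it turns negative. Its expected undershoot is at most the expected maximum of $\tau$ absolute increments, which is $O(\lambda)\le D$. In both cases,

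$$\mathbb E_Q[m_{k+1}\mathbf 1_{E_{k+1}}\mid Z_1,\dots,Z_\xi]\le(1\pm\tfrac18)m+3D,$$

where the sign is that of $Z_\xi$. Each sign has probability $\frac12+o(1)$, since $m\ge D\to\infty$. Now (2) follows from Jensen's inequality and

$$\tfrac12\big(\sqrt{7/8+0.0003}+\sqrt{9/8+0.0003}\big)<0.9985.$$

(c) By (a) and (b), each stretch of $(\lambda^2+2)\tau$ steps contains a dormant time with conditional probability at least some $p=\tau^{-o(1)}$. Use $\lceil\lambda^2/p\rceil$ consecutive stretches and a union bound over starting times. ∎

The last two lemmas give the rates at which the arms exchange roles.

**Lemma 6.** *(a) If arm 1 is dormant at $t$, then with probability $\gtrsim f^{-1/2}$ arm 2 is weak at some time in $[t,t+3\tau]$.*

*(b) If arm 2 is dormant at $t$, then with probability $\gtrsim f^{-1/2}q$ arm 1 is weak at some time in $[t,t+3\tau]$.*

*(c) If arm 2 is dormant at $t$, its expected number of pulls in $[t,t+3\tau)$ is $\gtrsim\tau f^{-1/2}$.*

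*Proof.* Let $w$ be the dormant arm and $\bar w$ the other arm. We argue under (R), and subtract the negligible probability of its failure at the end.

*Step 1: a window with only forced pulls of $w$.* Say that a string of rewards *descends* if its partial sums $Z_n$, with $\varepsilon$ added to each reward, satisfy $|Z_n+5n/\sqrt h|\le\sqrt h$.

Take $J=10^4D/\sqrt h=O(\sqrt\lambda)$. Since $\varepsilon Jh=o(\sqrt h)$, Lemma 1(c) shows that the first $Jh$ entries of the stack of $w$ descend with probability $\gtrsim1$. By Lemma 3, fewer than $Jh$ of them are then used in $[t,t+\tau)$. So with probability $\gtrsim1$, the rewards of $w$ in this period descend and number fewer than $Jh$.

Condition on such a history at $t+\tau$. It determines the number $k\le h+1$ of pulls that $w$ would get in $[t+\tau,t+2\tau)$ if all of them were forced. With probability $\Omega(1)$, its next $k$ rewards descend.

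In that case, by induction, each window of $w$ in this period consists of $N\ge h$ terms from the two descending strings. Its $S$-increment is at most $-5N/\sqrt h+3\sqrt h<0$. So $\hat\mu(w)<-\varepsilon<\hat\mu(\bar w)$, and $w$ indeed gets only forced pulls. At time $s=t+2\tau$, every suffix of the rewards of $w$ in the window has sum at least $-8\sqrt h$.

*Step 2: the run.* Define three sequences from the stacks at $t+\tau$:

- $y_1,y_2,\dots$ are the entries of $w$ after the first $k$;
- $z_1,\dots,z_{\tau-k}$ are the first $\tau-k$ entries of $\bar w$, in reverse order;
- $z'_1,z'_2,\dots$ are the later entries of $\bar w$.

They are independent i.i.d. sequences, independent of the event in Step 1. On that event, $z$ lists the window of $\bar w$ at $s$ from newest to oldest.

Fix a small $\eta>0$ and a function $\ell$ on $[0,1]$ with $|\ell|,|\ell'|=O(\Delta)$. Put $g=\lceil h\lambda^{-3/4}\rceil$ and $d=g(f+1)\sim\tau\lambda^{-3/4}$. Consider four independent events:

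$$
\begin{aligned}
&\mathcal E_1:\quad y_1+\dots+y_g\ge11\sqrt h;\\
&\mathcal E_2:\quad y_{g+1}+\dots+y_{g+n}\ge n\big(\ell(n/\tau)+\eta\Delta\big)-\sqrt h&&(n\le\tau);\\
&\mathcal E_3:\quad z_1+\dots+z_j\le j\big(\ell(1-j/\tau)-\eta\Delta\big)+\sqrt d&&(j\le\tau-k);\\
&\mathcal E_4:\quad |z'_1+\dots+z'_j-j\,\mathbb Ez_1'|\le\sqrt d&&(j\le2d).
\end{aligned}
$$

We claim that on these events $\hat\mu_u(w)>\ell(x)>\hat\mu_u(\bar w)$ at every time $u=s+x\tau$ in $[s+d,\ s+\tau-n_1]$.

Argue by induction on $u$. Since time $s$, arm $\bar w$ has had at most $d+h+1\le2d$ pulls. Arm $w$ has had $g+n$ pulls, where $|n-x\tau|\le3d$, and $n\ge0$ by the forcing rule. The window of $w$ also holds at most $h+1$ older rewards. Therefore

$$
N_u(w)\big(\hat\mu_u(w)-\ell(x)\big)\ge2\sqrt h+n\big(\eta\Delta-O(\Delta d/\tau)\big)-O(h\Delta)>0 .
$$

The window of $\bar w$ consists of $z_1,\dots,z_j$, where $|j-(1-x)\tau|\le h+1$, and at most $2d$ terms of $z'$. Since $j\ge n_1/2$,

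$$
N_u(\bar w)\big(\hat\mu_u(\bar w)-\ell(x)\big)\le-\eta\Delta n_1/4+2\sqrt d+O(d\Delta)<0 .
$$

Indeed, the three terms have orders $\sqrt\tau\lambda^{-1/6}$, $\sqrt\tau\lambda^{-3/8}$ and $\sqrt\tau\lambda^{-1/4}$. This proves the claim.

At time $s+\tau-n_1$, arm $\bar w$ has count at most $n_1+2d\le n_2$. By $\mathcal E_3$ and $\mathcal E_4$, its margin is $O(\varepsilon n_1+\sqrt d)\le m_*$. So it is weak.

*Step 3: probabilities.* We have $P(\mathcal E_1)\gtrsim1$ by Lemma 1(c), and $P(\mathcal E_4)=\Omega(1)$ by the invariance principle. We bound $\mathcal E_2$ and $\mathcal E_3$ by Lemma 1(a), using $\sqrt{h/\tau}\approx f^{-1/2}$ and $\sqrt{d/\tau}\approx1$.

For (a), take $\ell=\Delta/2$. Then $\psi=0$ suffices for both events.

For (b), take $\ell=\Delta v$, with $v$ from Lemma 2. The required shifts are $\psi_i(x)+\eta x$. So $P(\mathcal E_2\cap\mathcal E_3)\gtrsim f^{-1/2}q\,\tau^{-O(\eta)}$.

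For (c), take $\ell=(1+\eta)\Delta$ and stop the induction at $s+\eta\tau$. Then $\mathcal E_2$ is needed only for $n\le\eta\tau$. The shift $(1+2\eta)\min(x,\eta)$ suffices for it, and the shift $0$ suffices for $\mathcal E_3$. So arm 2 gets at least $\eta\tau/2$ pulls with probability $\gtrsim f^{-1/2}\tau^{-O(\eta)}$.

Since $\eta$ is arbitrary, the lemma follows. ∎

The following bound is unconditional. It covers every way in which an eviction can occur.

**Lemma 7.** *Let $t$ be a deterministic time at least $2\tau$ steps into a phase that lasts until $t+(R+1)\tau$. Consider the event that arm 2 is dormant at some time in $[t,t+\tau)$, and that arm 1 is dormant at a later time no later than $t+(R+1)\tau$. Its probability is $\lesssim f^{-1/2}q$.*

*Proof.* Let $u$ be the first time in $[t,t+\tau)$ at which arm 2 is dormant, and put $u=t+\tau$ if there is none. Use the stack of arm 1 from time $t-\tau$ and the stack of arm 2 from time $u$. These are independent i.i.d. sequences: given all rewards of arm 1, the number of pulls of arm 2 before $u$ is a stopping time for the rewards of arm 2. We may assume that $u$ is regular and that (R) holds for both stacks.

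Suppose the event occurs. Arm 2 is then pulled at least $n_0$ times after $u$. By Lemma 3, its walk does not fall by more than $(10^4+R+1)D$ over the first $n_0$ entries. Call this event on the stack $\mathcal A$. Lemma 1(b) gives $P(\mathcal A)\lesssim f^{-1/2}$.

Fix $V'>V$, and take $(x_j,p_j)$ from Lemma 2(a). For each $j$, consider the first time after $u$ at which $N(2)\ge x_j\tau$. Let $u_j$ be the last greedy pull of arm 2 before that time. A window contains at most $h+1$ forced pulls, and $N_u(2)=o(\tau)$. Hence

$$u_j\ge u,\qquad|N_{u_j}(2)-x_j\tau|\le h+2,\qquad\hat\mu_{u_j}(2)\ge\hat\mu_{u_j}(1).$$

The rewards of arm 2 in this window that precede $u$ number $o(\tau)$. Their sum is at most $M_u(2)=o(\tau\Delta)$. The rest of the window is an interval in each stack. Shrink both intervals so that their endpoints are positive multiples of $n_0$. By (R), this changes their sums by $o(\tau\Delta)$.

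We obtain an interval $I_j$ for arm 2, avoiding its first $n_0$ entries, and an interval $I'_j$ for arm 1. Their lengths are $(x_j+o(1))\tau$ and $(1-x_j+o(1))\tau$. Write $G^{(i)}(I)$ for the centered sum of stack $i$ over $I$. Averaging the comparisons at the times $u_j$ gives

$$
\sum_jp_j\Big(\frac{G^{(2)}(I_j)}{x_j\tau}-\frac{G^{(1)}(I'_j)}{(1-x_j)\tau}\Big)\ge(1-o(1))\Delta.\tag{3}
$$

Each endpoint has $O(R\lambda^4)$ possible values, so there are $\tau^{o(1)}$ possible systems of intervals. Fix one. The left side of (3) is then independent of $\mathcal A$. It is a linear form in independent centered variables, with coefficients $O(1/\tau)$.

Two intervals overlap in at most the length of the shorter one, and the weights $p_j$ are nonnegative. So the variance of this linear form is at most

$$\frac{1+o(1)}\tau\sum_{j,k}p_jp_kC(x_j,x_k)\le\frac{V'+o(1)}\tau .$$

Apply Chernoff's bound with parameter $\tau\Delta/V'$. Each log-moment generating function is evaluated at some $\theta=O(\Delta)$, where it equals $(1+o(1))\sigma_i^2\theta^2/2$. So (3) has probability at most $\exp(-(1-o(1))\tau\Delta^2/(2V'))$.

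Multiply by $P(\mathcal A)$, sum over the systems of intervals, and let $V'\downarrow V$. ∎

### Proof of Theorem 1

**Upper bound.** We show that in any phase of length $L$, the expected number of suboptimal pulls is

$$
\lesssim\tau\sqrt f+L\big(f^{-1/2}+q\big).\tag{4}
$$

For $L=T\ge\tau f$, the first term is absorbed by the second.

Later breakpoints do not affect earlier pulls, so we may let the laws of the phase continue after its end. Discard the first $2\tau$ steps and cut the rest of the phase into blocks of length $\tau$. Let $a_i\le L/\tau+1$ be the expected number of blocks in which arm $i$ is dormant at some time.

By Lemma 5(c), all but $O(R\tau)$ steps come at most $(R+1)\tau$ steps after the first dormant time of some arm in some block. If that arm is arm 1, count all of these steps. If it is arm 2, apply Lemma 4. The expected number of pulls of arm 2 is thus

$$\lesssim\tau+\tau a_1+\tau f^{-1/2}a_2 .$$

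It remains to bound $a_1$. A *switch* $i\to j$ is a pair of consecutive dormant times, the first for arm $i$ and the second for arm $j\ne i$. Let $\Phi_{ij}$ count those that start between the beginning of the first block and $(\lambda^2+5)\tau$ steps after the end of the phase. The two kinds alternate, so $\Phi_{12}\le\Phi_{21}+1$.

A switch lasts at least $\tau/2$ steps and, outside a negligible event, at most $R\tau$ steps. Lemma 7 therefore gives

$$\mathbb E\Phi_{21}\lesssim(1+L/\tau)f^{-1/2}q.$$

By Lemmas 6(a) and 5(b), the first dormant time of arm 1 in a block is followed, with probability $\gtrsim f^{-1/2}$, by a switch $1\to2$ within $(\lambda^2+3)\tau$ steps. Each switch is counted in this way by $O(\lambda^2)$ blocks. Hence

$$a_1f^{-1/2}\lesssim1+\mathbb E\Phi_{21}\lesssim1+(L/\tau)f^{-1/2}q .$$

This gives $\tau a_1\lesssim\tau\sqrt f+Lq$, and (4) follows.

**Lower bound.** Discard the first $2\tau$ steps and cut time into stretches of length $(R+3)\tau$. By Lemma 5(c), some arm is dormant within the first $R\tau$ steps of each stretch. The next $3\tau$ steps then contain $\gtrsim\tau f^{-1/2}$ pulls of arm 2 in expectation. This follows from Lemma 6(c) if the dormant arm is arm 2, and from Lemma 4 if it is arm 1. So $\mathbb E[k_T]\gtrsim Tf^{-1/2}$.

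Next, cut time into stretches of length $2H\tau$. The first half of a stretch holds $\gtrsim\sqrt f$ consecutive trials of length $(R+\lambda^2+3)\tau$. By Lemmas 5(c), 6(b) and 5(b), arm 1 is dormant at some time in each trial with conditional probability $\gtrsim f^{-1/2}q$. So this happens somewhere in the first half with probability $\gtrsim q$.

By Lemma 4, with probability $1-o(1)$ arm 2 then gets at least $H\tau-n_0$ pulls within the stretch. Summing over stretches gives $\mathbb E[k_T]\gtrsim Tq$. ∎

### Proof of Theorem 2

Summing (4) over the phases gives the upper bound. The lower bounds just proved need only $T\ge\tau\sqrt f$. So a stationary environment gives $R_T^*(B)\gtrsim\Delta T(f^{-1/2}+q)$.

For the remaining term, keep the baseline at zero and cut the horizon into $B+1$ nearly equal parts. Choose the optimal arm of each part independently and uniformly.

Consider one of the $B$ boundaries. By Lemma 5(c), some arm $w$ is dormant between $(R+1)\tau$ and $\tau$ steps before it. By Lemma 4, with probability $1-o(1)$ the window at the boundary contains fewer than $n_0$ pulls of $w$. Regularity then bounds its margin by $C_0\sqrt{n_0\lambda}+\varepsilon n_0\le m_*$, so $w$ is weak.

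With probability $1/2$, $w$ is optimal in the next part. By Lemma 5(b) and Lemma 4, with probability $\gtrsim1$ it then becomes dormant and gets fewer than $n_0$ pulls in the following $H\tau$ steps. These steps lie within the part, because $\lambda^2+H=o(\sqrt f)$.

Each boundary therefore contributes $\gtrsim\tau\sqrt f$ suboptimal pulls in expectation. Some fixed choice of the optimal arms attains at least the average, which gives $R_T^*(B)\gtrsim\Delta B\tau\sqrt f$. ∎

### Proof of the Corollaries

Corollary 1 is Theorem 1 with $\varphi=1/2$ and $2V=4+\pi$.

Since $\Delta\approx\tau^{-1/2}$, Theorem 2 can be written as

$$
R_T^*(B)\approx\frac T{\sqrt{\tau f}}\big(1+q\sqrt f\big)+B\sqrt{\tau f}.
$$

The product of $T/\sqrt{\tau f}$ and $B\sqrt{\tau f}$ is $BT$. So the right side is at least $2\sqrt{BT}$. It is $\approx\sqrt{BT}$ exactly when $\tau f\approx T/B$ and $q\sqrt f\lesssim1$. The last condition is $\kappa\ge V\varphi$. This proves Corollary 2.

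In Corollary 3, we have $\varphi=(1-2\alpha)/(2\alpha)\in(0,1)$, $\kappa=\gamma\varphi$ and $\tau f\approx T/B$. The condition $B\le T^{1-c}$ makes $T$ polynomial in $\tau$, so Theorem 2 applies. Substituting $q\sqrt f=f^{(1-\gamma/V)/2+o(1)}$ gives the result. ∎
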